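# A short proof of the second-order accuracy of the weighted bootstrap for U-statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Jing showed that the bootstrap with weights $Y_j/\overline Y$ estimates the distribution of a standardized non-degenerate U-statistic of degree two with error $o(n^{-1/2})$, almost surely. Here the projection of the kernel is non-lattice, and the $Y_j$ are i.i.d., positive and non-lattice, with coefficient of variation and skewness equal to one. This note gives a short, self-contained proof. It requires a second moment of the kernel and a third moment of its projection, in place of a third moment of the kernel.

*AMS 2000 subject classifications:* primary 62E20; secondary 60F05

*Keywords:* Weighted bootstrap; U-statistic; Edgeworth expansion

## 1. Introduction

Consider i.i.d. observations $X_1,X_2,\dots$ and a symmetric measurable kernel $h$. With $h_{jk}=h(X_j,X_k)$ for $j\ne k$, the associated U-statistic is

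$$U_n=\frac{2}{n(n-1)}\sum_{1\le j<k\le n}h_{jk}.$$

Put $\theta=Eh_{12}$, $g(x)=Eh(x,X_2)-\theta$ and $g_j=g(X_j)$. We work in the non-degenerate case $0<\sigma_g^2=Eg_1^2<\infty$, where the object to be estimated is

$$F_n(x)=P\left(\frac{\sqrt n\,(U_n-\theta)}{2\sigma_g}\le x\right).$$

The convergence of $F_n$ to the normal distribution function $\Phi$ goes back to Hoeffding [10]. Writing $\phi=\Phi'$, the one-term Edgeworth approximation is

$$E_{1n}(x)=\Phi(x)-\frac{\gamma}{6\sqrt n}(x^2-1)\phi(x),\qquad \gamma=\frac{Eg_1^3+3E(g_1g_2h_{12})}{\sigma_g^3}. \tag{1}$$

Expansions of this kind were developed by Bickel, Götze and van Zwet [5], among others. Jing and Wang [12] showed that the error in (1) is $o(n^{-1/2})$ when $g_1$ is non-lattice, $E|g_1|^3<\infty$ and $E|h_{12}|^{5/3}<\infty$.

For resampling, Helmers [9] studied the accuracy of Efron's bootstrap, and Janssen [11] the consistency of weighted bootstraps. The second-order accuracy of the bootstrap with weights $Y_j/\overline Y$ is the main theorem of Wang and Jing [15, Theorem 2.1]. The later work of Lin, Lunde and Sarkar [13] on subgraph counts builds on [15]. I know of no earlier simplification of the proof.

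The proof below shares with [15] the use of Esseen's inequality to expand the distribution of a weighted U-statistic. It is simpler in three respects.

1. **The random denominator is absorbed into the kernel.** The bootstrap statistic is at most $c$ exactly when a quadratic form with kernel $h-c$ is non-positive. In [15] the denominator produces an additional linear statistic depending on $x$, which is carried through an expansion with explicit error bounds. Here neither that statistic nor those bounds are needed.
2. **One random block of indices handles all large frequencies.** This removes the counting lemma of [15], its condition on partial sums of the coefficients, and its separate treatment of intermediate frequencies.
3. **One approximation in cubic mean controls the coefficients.** It replaces their expansion into U-statistics of degree up to four.

Several ingredients are borrowed. Clearing the denominator of a ratio is a classical device; see Fieller [8]. Expanding in the terms that meet a block of frequency-dependent size is standard [4,5,15]. I recall the choice of such a block by Bernoulli trials from work on Berry–Esseen bounds for non-identically distributed observations [1,3]. The treatment of non-lattice laws follows Esseen; see [7, Section XVI.4].

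Section 2 states the bootstrap results. Section 3 states an expansion that serves for both $F_n$ and its bootstrap estimate. The proofs are in Section 4, and two short lemmas are proved in the Appendix.

## 2. Main results for the weighted bootstrap

Take i.i.d. strictly positive variables $Y_1,Y_2,\dots$, independent of the data. Let $\overline Y=n^{-1}\sum_{j\le n}Y_j$ and $W_{nj}=Y_j/\overline Y$. From now on indices run over $1,\dots,n$, and we set $h_{jj}=0$. The bootstrap statistic is

$$U_{W_n}=\frac1{n^2}\sum_{j\ne k}W_{nj}W_{nk}h_{jk}=\frac{\sum_{j,k}Y_jY_kh_{jk}}{\sum_{j,k}Y_jY_k}. \tag{2}$$

The centering and scaling are those of [15]:

$$U_{1n}=\frac{n-1}{n+1}U_n,\qquad a_{nj}=\frac1n\sum_kh_{jk},\qquad \sigma_{1n}^2=\frac4n\sum_j\Big(a_{nj}-\frac{n-1}{n}U_{1n}\Big)^2.$$

With $P^*$ standing for probability given the data, put

$$F_n^*(x)=P^*\left(\frac{\sqrt n\,(U_{W_n}-U_{1n})}{\sigma_{1n}}\le x\right).$$

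A variable $Z$ is *non-lattice* if $|Ee^{itZ}|<1$ for all $t\neq0$.

**Theorem 2.1.** *Assume that $\sigma_g>0$ and*

(A1) $Eh_{12}^2<\infty$ *and* $E|g_1|^3<\infty$;

(A2) $EY_1^3<\infty$ *and $Y_1$ is non-lattice;*

(A3) $\operatorname{Var}Y_1=(EY_1)^2$ *and* $E(Y_1-EY_1)^3=(\operatorname{Var}Y_1)^{3/2}$;

(A4) *$g_1$ is non-lattice.*

*Then*

$$\sup_x|F_n^*(x)-F_n(x)|=o(n^{-1/2})\quad\text{a.s.} \tag{3}$$

By the triangle inequality, Theorem 2.1 is a consequence of Theorem 3.2 below and the following expansion, which corresponds to [15, Theorem 2.2].

**Theorem 2.2.** *If $\sigma_g>0$ and* (A1)–(A3) *hold, then*

$$\sup_x|F_n^*(x)-E_{1n}(x)|=o(n^{-1/2})\quad\text{a.s.} \tag{4}$$

**Remark 2.1.** These statements contain those of [15]. The moment assumption there is $E|h_{12}|^3<\infty$, which implies (A1) by Jensen's inequality. The smoothness assumptions are $\kappa(Y_1)>0$ and $\kappa(g_1)>0$, where

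$$\kappa(Z)=1-\sup\big\{|Ee^{itZ}|:\ EZ^2/(8E|Z|^3)\le|t|\le2n^{1/5}\big\}.$$

If $Z$ is lattice, then $|Ee^{itZ}|=1$ for arbitrarily large $t$, so $\kappa(Z)=0$ for all large $n$. Those assumptions therefore imply our non-lattice conditions. We need no lower bound on $\kappa$ as $n$ grows.

**Remark 2.2.** When $EY_1=1$, condition (A3) says that $EY_1^2=2$ and $EY_1^3=5$. A known choice that satisfies (A2) and (A3) is $Y_1/4\sim\mathrm{Beta}(1/2,3/2)$; compare [6].

## 3. An Edgeworth expansion for weighted U-statistics

Let $Z_1,Z_2,\dots$ be i.i.d., and write $\zeta_j=\zeta(Z_j)$ and $\psi_{jk}=\psi(Z_j,Z_k)$ for fixed real measurable functions $\zeta$ and $\psi$. Given real constants $b_j$ and $d_{jk}$, which may depend on $n$, put

$$T_n=\frac1{\sqrt n}\sum_jb_j\zeta_j+\frac1{n^{3/2}}\sum_{j<k}d_{jk}\psi_{jk}. \tag{5}$$

Its distribution will be approximated by

$$E_{2n}(x)=\Phi(x)-\frac{\alpha_n+\beta_n}{6\sqrt n}(x^2-1)\phi(x),$$

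where

$$\alpha_n=\frac{E\zeta_1^3}{n}\sum_jb_j^3,\qquad \beta_n=\frac{6E(\zeta_1\zeta_2\psi_{12})}{n^2}\sum_{j<k}b_jb_kd_{jk}.$$

**Theorem 3.1.** *Assume that*

(B1) $E\zeta_1=0$, $E\zeta_1^2=1$, $E|\zeta_1|^3<\infty$, *and $\zeta_1$ is non-lattice;*

(B2) $E\psi_{12}^2<\infty$ *and* $E(\psi_{12}\mid Z_1)=E(\psi_{12}\mid Z_2)=0$;

(B3) *for some constant $C_0$ and all large $n$,*

$$\sum_jb_j^2=n,\qquad\sum_j|b_j|^3\le C_0n,\qquad\sum_{j<k}d_{jk}^2\le C_0n^2.$$

*Then* $\sup_x|P(T_n\le x)-E_{2n}(x)|=o(n^{-1/2})$.

This takes the place of [15, Theorem 3.1]. It does not give the explicit error bound of that result, which (3) does not require. Its first application is the known expansion of $F_n$.

**Theorem 3.2.** *If $\sigma_g>0$ and* (A1), (A4) *hold, then* $\sup_x|F_n(x)-E_{1n}(x)|=o(n^{-1/2})$.

To see this, rescale $h$ so that $\sigma_g=1$, and take

$$\zeta_j=g_j,\qquad\psi_{jk}=h_{jk}-\theta-g_j-g_k,\qquad b_j=1,\qquad d_{jk}=\frac n{n-1}.$$

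Then (B1)–(B3) hold and $T_n=\sqrt n(U_n-\theta)/2$. Moreover $\alpha_n=Eg_1^3$ and $\beta_n=3E(g_1g_2h_{12})$, so $E_{2n}=E_{1n}$.

## 4. Proofs of the main results

Apart from elementary facts, we use three textbook results: Esseen's smoothing inequality, the strong law for U-statistics, and Doob's maximal inequality.

### 4.1. Proof of Theorem 3.1

Write (5) as $T_n=L+Q$, where $Q=\sum_{j<k}q_{jk}$ and $q_{jk}=n^{-3/2}d_{jk}\psi_{jk}$. Put

$$f(t)=Ee^{itT_n},\qquad\chi(w)=Ee^{iw\zeta_1},\qquad w_j=tb_j/\sqrt n,\qquad\chi_j=\chi(w_j).$$

The $q_{jk}$ are orthogonal by (B2). Hence (B3) and the Cauchy–Schwarz inequality give

$$EQ^2=O(n^{-1}),\qquad\sum_{j<k}E|q_{jk}|=O(\sqrt n),\qquad\sum_{j<k}|b_jb_kd_{jk}|=O(n^2), \tag{6}$$

$$\sum_jw_j^2=t^2,\qquad\sum_j|w_j|^3\le C_0|t|^3/\sqrt n. \tag{7}$$

The sequences $\alpha_n$ and $\beta_n$ are bounded, so $|E_{2n}'|\le m$ for some constant $m$. The Fourier transform of $E_{2n}'$ is

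$$\hat e(t)=e^{-t^2/2}\Big(1+\frac{(it)^3}{6\sqrt n}(\alpha_n+\beta_n)\Big).$$

Esseen's inequality [7, Section XVI.3] states that, for every $A>0$,

$$\sup_x|P(T_n\le x)-E_{2n}(x)|\le\frac1\pi\int_{|t|\le A\sqrt n}\frac{|f(t)-\hat e(t)|}{|t|}\,dt+\frac{24m}{\pi A\sqrt n}. \tag{8}$$

Since $A$ is arbitrary, it suffices to show that the integral is $o(n^{-1/2})$ for each fixed $A$.

**The range $|t|\le\log n$.** Here $\max_j|w_j|\to0$ by (7), and every $o(1)$ below is uniform in $t$, $j$ and $k$. By (B1),

$$\log\chi(w)=-\tfrac12w^2+\tfrac16(iw)^3E\zeta_1^3+o(|w|^3)\qquad(w\to0).$$

Sum this over $w=w_j$ using (7), and exponentiate. As $t^3/\sqrt n\to0$, we get

$$Ee^{itL}=\prod_l\chi_l=e^{-t^2/2}\Big(1+\frac{(it)^3}{6\sqrt n}\big(\alpha_n+o(1)\big)\Big). \tag{9}$$

Each $\chi_j$ is $1+o(1)$, so also $\prod_{l\ne j,k}\chi_l=e^{-t^2/2}(1+o(1))$.

Next, (B2) and dominated convergence, with the integrable majorant $|\zeta_1\zeta_2\psi_{12}|$, show that as $(w,w')\to0$,

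$$E\big(\psi_{12}e^{iw\zeta_1+iw'\zeta_2}\big)=E\big(\psi_{12}(e^{iw\zeta_1}-1)(e^{iw'\zeta_2}-1)\big)=-ww'\big(E(\zeta_1\zeta_2\psi_{12})+o(1)\big).$$

With the last bound in (6), this yields

$$itE(Qe^{itL})=it\sum_{j<k}E\big(q_{jk}e^{iw_j\zeta_j+iw_k\zeta_k}\big)\prod_{l\ne j,k}\chi_l=e^{-t^2/2}\frac{(it)^3}{6\sqrt n}\big(\beta_n+o(1)\big). \tag{10}$$

Since $|e^{iy}-1-iy|\le y^2/2$, the sum of (9) and (10) differs from $f(t)$ by at most $t^2EQ^2/2$. Thus

$$|f(t)-\hat e(t)|\le o(n^{-1/2})\,|t|^3e^{-t^2/2}+O(t^2/n),$$

and this range contributes $o(n^{-1/2})$ to the integral in (8).

**The range $\log n<|t|\le A\sqrt n$.** Let $K=2AC_0$. The function $(1-|\chi(w)|)/w^2$ is continuous and positive for $w\ne0$, and it tends to $1/2$ at $0$. It is therefore at least some $2\delta>0$ for $0<|w|\le K$. It follows that

$$1-|\chi(w)|\ge2\delta\,(w^2-|w|^3/K)\quad\text{for all real }w,$$

because the right side is negative when $|w|>K$. Summing and using (7), we obtain

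$$V:=\sum_l(1-|\chi_l|)\ge\delta t^2. \tag{11}$$

For $S\subset\{1,\dots,n\}$, let $Q_S$ be the sum of those $q_{jk}$ for which $\{j,k\}$ meets $S$. If $l\in S$, then $Z_l$ enters $e^{it(T_n-Q_S)}$ only through the factor $e^{iw_l\zeta_l}$. Write $f(t)=E\big(e^{it(T_n-Q_S)}e^{itQ_S}\big)$ and expand $e^{itQ_S}$ to first order. Independence and orthogonality give

$$|f(t)|\le\prod_{l\in S}|\chi_l|+|t|\sum_{j<k}E|q_{jk}|\prod_{l\in S\setminus\{j,k\}}|\chi_l|+\frac{t^2}2\sum_{\substack{j<k\\ \{j,k\}\cap S\ne\emptyset}}Eq_{jk}^2. \tag{12}$$

Now average (12) over a random set $S$ that contains each index independently with probability $p=(\log n/t)^2<1$. A given pair meets $S$ with probability at most $2p$. The product over $S\setminus\{j,k\}$ has mean

$$\prod_{l\ne j,k}\big(1-p(1-|\chi_l|)\big)\le e^{2-pV},$$

and the product over $S$ is no larger. By (6) and (11),

$$|f(t)|\le\Big(1+|t|\sum_{j<k}E|q_{jk}|\Big)e^{2-pV}+pt^2EQ^2=O\big(ne^{-\delta\log^2n}\big)+O\Big(\frac{\log^2n}{n}\Big).$$

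So the integral of $|f(t)/t|$ over this range is $O(n^{-1}\log^3n)$. That of $|\hat e(t)/t|$ is $O(e^{-(\log n)^2/4})$. Both are $o(n^{-1/2})$, as required. ∎

### 4.2. Proof of Theorem 2.2

Multiplying $h$ or the $Y_j$ by a positive constant changes neither $F_n^*$ nor $E_{1n}$. So assume $\sigma_g=1$ and $EY_1=1$. By (A3), the variables $\eta_j=Y_j-1$ then satisfy $E\eta_1=0$ and $E\eta_1^2=E\eta_1^3=1$.

**Step 1: fixing the data.** A U-statistic with an integrable kernel converges almost surely to its mean [14, Section 5.4]. Hence, almost surely,

$$\begin{gathered}
U_{1n}\to\theta,\qquad\frac1n\sum_jg_j^2\to1,\qquad\frac1n\sum_jg_j^3\to Eg_1^3,\qquad\sum_j|g_j|^3=O(n),\\
\sum_{j<k}h_{jk}^2=O(n^2),\qquad\frac1{n^2}\sum_{j<k}g_jg_k(h_{jk}-\theta)\to\frac12E(g_1g_2h_{12}).
\end{gathered} \tag{13}$$

By Lemma A.1, also almost surely,

$$\frac1n\sum_j|a_{nj}-\theta-g_j|^3\to0. \tag{14}$$

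Fix a data sequence satisfying (13) and (14). From here on only the $Y_j$ are random. Minkowski's inequality shows that $s:=\sigma_{1n}/2\to1$.

It suffices to prove that

$$F_n^*(x)-E_{1n}(x)=o(n^{-1/2})\quad\text{for every sequence }x=x_n\in[-\log n,\log n]. \tag{15}$$

Indeed, (15) gives the uniform estimate on $[-\log n,\log n]$. The estimate extends to the two remaining half-lines because $F_n^*$ is a distribution function, while $E_{1n}$ is uniformly within $o(n^{-1/2})$ of $0$ on the left one and of $1$ on the right one.

**Step 2: an exact identity.** Given such a sequence, put

$$c=U_{1n}+\frac{2sx}{\sqrt n},\qquad v=\Big(\frac1n\sum_j(a_{nj}-c)^2\Big)^{1/2}.$$

Since $\sum_{j,k}h_{jk}=n(n+1)U_{1n}$, the $a_{nj}$ have average $\bar a=(1+1/n)U_{1n}$. Therefore

$$v^2-s^2=(\bar a-c)^2-(2U_{1n}/n)^2=O(n^{-1}\log^2n),$$

and so

$$c\to\theta,\qquad v\to1,\qquad sx/v=x+o(n^{-1/2}). \tag{16}$$

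We have $F_n^*(x)=P^*(U_{W_n}\le c)$. By (2), this is the probability that $\sum_{j,k}Y_jY_k(h_{jk}-c)\le0$. Substituting $Y_j=1+\eta_j$ and recalling that $h_{jj}=0$, we find that this sum equals

$$nU_{1n}-2sxn^{3/2}+2n\sum_j(a_{nj}-c)\eta_j+2\sum_{j<k}(h_{jk}-c)\eta_j\eta_k-c\sum_j\eta_j^2.$$

Division by $2vn^{3/2}$ gives

$$F_n^*(x)=P^*(T_n+R_n\le sx/v),\qquad R_n=\frac1{2v\sqrt n}\Big(U_{1n}-\frac cn\sum_j\eta_j^2\Big). \tag{17}$$

Here $T_n$ is the statistic (5) with

$$\zeta_j=\eta_j,\qquad\psi_{jk}=\eta_j\eta_k,\qquad b_j=\frac{a_{nj}-c}{v},\qquad d_{jk}=\frac{h_{jk}-c}{v}.$$

**Step 3: the expansion of $T_n$.** Conditions (B1) and (B2) hold, and $\sum_jb_j^2=n$ by the definition of $v$. From (13), (14) and (16),

$$\frac1n\sum_j|b_j-g_j|^3\to0,\qquad\frac1{n^2}\sum_{j<k}\big(d_{jk}-(h_{jk}-\theta)\big)^2\to0. \tag{18}$$

Together with (13), this gives (B3).

It also lets us replace $b_j$ by $g_j$ and $d_{jk}$ by $h_{jk}-\theta$ in $\alpha_n$ and $\beta_n$, one factor at a time, with total error $o(1)$. For $\alpha_n$ use Hölder's inequality, and for $\beta_n$ use

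$$\Big(\sum_{j<k}y_jz_km_{jk}\Big)^2\le\sum_jy_j^2\ \sum_kz_k^2\ \sum_{j<k}m_{jk}^2.$$

As $E\zeta_1^3=E(\zeta_1\zeta_2\psi_{12})=1$, (13) now shows that $\alpha_n+\beta_n\to\gamma$. By Theorem 3.1,

$$\sup_y|P^*(T_n\le y)-E_{1n}(y)|=o(n^{-1/2}). \tag{19}$$

**Step 4: removing $R_n$.** Let $\varepsilon>0$. Both $U_{1n}$ and $c$ tend to $\theta$, and $v\to1$. Hence Lemma A.2 gives $P^*(|R_n|>\varepsilon/\sqrt n)=o(n^{-1/2})$. Up to this error, (17) places $F_n^*(x)$ between the two probabilities $P^*(T_n\le sx/v\pm\varepsilon/\sqrt n)$.

The derivatives $E_{1n}'$ are bounded in absolute value by a constant $C$ that does not depend on $n$. So (16) and (19) give

$$\limsup_{n\to\infty}\sqrt n\,|F_n^*(x)-E_{1n}(x)|\le C\varepsilon.$$

Letting $\varepsilon\to0$ proves (15). This establishes Theorem 2.2, and with it Theorem 2.1. ∎

## Appendix. Two technical lemmas

**Lemma A.1.** *Under* (A1), $n^{-1}\sum_j|a_{nj}-\theta-g_j|^3\to0$ *almost surely.*

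**Proof.** For $j\le n$ put

$$r_{nj}=\sum_{k\le n,\,k\ne j}(h_{jk}-\theta-g_j),\qquad M_n=\sum_{j\le n}r_{nj}^2.$$

Given $X_j$, the summands of $r_{nj}$ are independent and centered, so $EM_n\le n^2Eh_{12}^2$. Also $E(r_{n+1,j}\mid X_1,\dots,X_n)=r_{nj}$ for $j\le n$, so $M_n$ is a non-negative submartingale. Doob's inequality $P(\max_{n\le N}M_n>y)\le EM_N/y$ gives

$$P\Big(\max_{n\le2^l}M_n>2^{5l/2}\Big)\le2^{-l/2}Eh_{12}^2.$$

By the Borel–Cantelli lemma, $M_n=O(n^{5/2})$ almost surely. Finally, $a_{nj}-\theta-g_j=(r_{nj}-\theta-g_j)/n$ and $\sum_j|r_{nj}|^3\le M_n^{3/2}$. With the strong law of large numbers, these give

$$\frac1n\sum_j|a_{nj}-\theta-g_j|^3\le\frac4{n^4}\Big(M_n^{3/2}+\sum_j|\theta+g_j|^3\Big)=O(n^{-1/4})\quad\text{a.s.}\qquad∎$$

The second lemma is a standard estimate of Baum–Katz type [2].

**Lemma A.2.** *If the $\eta_j$ are i.i.d. with $E\eta_1^2=1$ and $E|\eta_1|^3<\infty$, then for every $\varepsilon>0$,*

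$$P\Big(\Big|\frac1n\sum_j\eta_j^2-1\Big|>\varepsilon\Big)=o(n^{-1/2}).$$

**Proof.** For large $n$, the mean of $\eta_1^2I\{\eta_1^2\le n\}$ is within $\varepsilon/2$ of $1$. By a union bound and Chebyshev's inequality, the probability is then at most

$$nP(\eta_1^2>n)+\frac{4}{\varepsilon^2n}E\big(\eta_1^4I\{\eta_1^2\le n\}\big)\le\frac{1+4\varepsilon^{-2}}{\sqrt n}\,E\Big(|\eta_1|^3\min\Big\{1,\frac{|\eta_1|}{\sqrt n}\Big\}\Big).$$

The last expectation tends to $0$ by dominated convergence. ∎

## References

[1] I.B. Alberink, A Berry–Esseen bound for U-statistics in the non-i.i.d. case, J. Theoret. Probab. 13 (2000) 519–533.

[2] L.E. Baum, M. Katz, Convergence rates in the law of large numbers, Trans. Amer. Math. Soc. 120 (1965) 108–123.

[3] V. Bentkus, M. Bloznelis, F. Götze, A Berry–Esséen bound for Student's statistic in the non-i.i.d. case, J. Theoret. Probab. 9 (1996) 765–796.

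[4] V. Bentkus, B.-Y. Jing, W. Zhou, On normal approximations to U-statistics, Ann. Probab. 37 (2009) 2174–2199.

[5] P.J. Bickel, F. Götze, W.R. van Zwet, The Edgeworth expansion for U-statistics of degree two, Ann. Statist. 14 (1986) 1463–1484.

[6] D. Das, S.N. Lahiri, Second order correctness of perturbation bootstrap M-estimator of multiple linear regression parameter, Bernoulli 25 (2019) 654–682.

[7] W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, New York, 1971.

[8] E.C. Fieller, The distribution of the index in a normal bivariate population, Biometrika 24 (1932) 428–440.

[9] R. Helmers, On the Edgeworth expansion and the bootstrap approximation for a Studentized U-statistic, Ann. Statist. 19 (1991) 470–484.

[10] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[11] P. Janssen, Weighted bootstrapping of U-statistics, J. Statist. Plann. Inference 38 (1994) 31–42.

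[12] B.-Y. Jing, Q. Wang, Edgeworth expansion for U-statistics under minimal conditions, Ann. Statist. 31 (2003) 1376–1391.

[13] Q. Lin, R. Lunde, P. Sarkar, Trading off accuracy for speedup: multiplier bootstraps for subgraph counts, arXiv:2009.06170.

[14] R.J. Serfling, Approximation Theorems of Mathematical Statistics, Wiley, New York, 1980.

[15] Q. Wang, B.-Y. Jing, Weighted bootstrap for U-statistics, J. Multivariate Anal. 91 (2004) 177–198.
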